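\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}

\title{Group-Invariant Barron Functions in High Dimension:\\
The Number of Generators Replaces the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

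\begin{document}
\maketitle

\begin{abstract}
We determine how much a symmetry reduces the sample size needed to learn Barron functions in high dimension. Let $G$ be any compact group of orthogonal maps of $\R^d$, and let $\kappa_G$ be the least number of orbits that span $\R^d$. We prove that group averaging replaces $d$ by $\kappa_G$. On $M$ Gaussian or spherical inputs, invariant two-layer networks of Euclidean path norm $Q$ have Rademacher complexity $\widetilde O(Q\sqrt{\kappa_G/M})$, in place of $Q\sqrt{d/M}$, for every width and every Lipschitz activation. The bound extends to all centered distributions satisfying a log-Sobolev inequality, with an additional term $\widetilde O(QM^{-1/6})$. Minimax lower bounds show that $\kappa_G$ is optimal for every group, up to logarithms, and that rotation-equivariant learners still pay the factor $d$. For a convolutional network with filters as large as the image, $\kappa_G$ is the number of input channels, so at fixed norm the sample size is polylogarithmic in the number of pixels.
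\end{abstract}

\section{Introduction}

Two-layer networks approximate Barron functions at a rate that does not depend on the dimension \cite{barron,emw}. The cost of learning these functions does depend on it. If the $d$ input coordinates have unit size and the weights are measured in the Euclidean norm, as under weight decay, the estimation error from $M$ samples is of order $\sqrt{d/M}$ \cite{bach}.

Symmetry is the most common structure used to lower this cost. Yang and Zhu \cite{yz} asked how large the resulting gain is for Barron functions. Working with finite groups and $\ell_1$ weights, they obtained a case-dependent improvement in approximation, and showed that the usual bound on the Rademacher complexity survives group averaging. They left open whether the expected Rademacher complexity decreases under assumptions on the data, and suggested a reduction depending on $|G|$.

Precise gains are known for models with fixed features \cite{ez,bvb,tj}. In high dimension, Mei, Misiakiewicz and Montanari \cite{mmm} found that invariant kernels save a power of $d$, which need not equal $|G|$. Their results cover a restricted class of groups, and require polynomial activations except for the cyclic group. For trained features, Li et al.\ \cite{lza} separate convolutional from fully connected networks on a specific task. Waber et al.\ \cite{waber} do so for online SGD with a teacher made of one cyclic orbit. Uniform bounds for convolutional networks \cite{vss,bc} scale with the norm of the input. With only the Euclidean norm of the filters constrained, they give $\sqrt{d/M}$ again, and this is sharp for worst-case data \cite{bc}. Multiplicities and dimensions of irreducible representations enter the PAC-Bayesian bound of \cite{bcc}, and they govern the estimation of invariant covariance matrices in the work of Shah and Chandrasekaran \cite{sc}. The latter can be viewed as a quadratic precursor of our result.

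In this paper we answer the question for the Euclidean Barron norm, all compact groups and all Lipschitz activations. The relevant quantity is the least number $\kappa_G$ of orbits that span the input space. For Gaussian or spherical data, an invariant target of Barron norm $Q$ can be learned to squared error $\alpha$ from
\[
\widetilde O\big(\kappa_G\,Q^2/\alpha^2\big)
\]
samples, where $\widetilde O$ hides logarithmic factors (Theorems~\ref{thm:rad} and~\ref{thm:gen}). For a general distribution satisfying a log-Sobolev inequality, invariant or not, $\widetilde O(Q^6/\alpha^6)$ further samples suffice. In an explicit range of $Q^2/\alpha$, no estimator improves on $\kappa_GQ^2/\alpha^2$, while every rotation-equivariant estimator needs order $dQ^2/\alpha^2$ samples on the same class of targets (Theorem~\ref{thm:low}).

The gain is therefore $d/\kappa_G$. Section~\ref{sec:disc} computes it in examples. It equals $d$ both for the $d$ cyclic shifts and for all $d!$ permutations, and it is at most $9$ for the infinite group of rotations of a point cloud.

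\section{Learning group-invariant Barron functions in high dimension}

\subsection{Background and motivation}

Throughout, $G$ is a closed subgroup of $O(d)$, and $\E_g$ is the average over its Haar measure. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\gamma$ for a standard Gaussian vector. The constants $c,C$, and those hidden in $\lesssim$, are absolute.

\begin{definition}[Number of generators]
Let $\kappa_G$ be the least $k$ such that the orbits of some $k$ vectors span $\R^d$.
\end{definition}

The complexified action is unitarily equivalent to an action on tuples of matrices $x_\psi\in\mathbb{C}^{d_\psi\times m_\psi}$ by $x_\psi\mapsto\psi(g)x_\psi$. Here $\psi$ runs over the irreducible representations that occur, $d_\psi$ is the dimension and $m_\psi$ the multiplicity. The orbits of $k$ complex vectors span $\mathbb{C}^d$ exactly when, for every $\psi$, the $kd_\psi$ rows of their $\psi$-blocks span $\mathbb{C}^{m_\psi}$. Spanning is certified by a nonzero determinant, which is a polynomial in the vectors, so real vectors do as well as complex ones. Hence
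\begin{equation}\label{eq:kappa}
\kappa_G=\max_\psi\,\lceil m_\psi/d_\psi\rceil .
\end{equation}

\begin{assumption}\label{as:act}
The activation $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$.
\end{assumption}

\begin{assumption}\label{as:lsi}
The input distribution $\mu$ has mean zero and satisfies the log-Sobolev inequality $\Ent_\mu(F^2)\le2\int|\nabla F|^2\,d\mu$ for smooth $F$. Here $\Ent_\mu(f)=\int f\log\big(f/\int f\,d\mu\big)\,d\mu$.
\end{assumption}

The constants in both assumptions can be arranged by scaling. Assumption~\ref{as:lsi} covers $N(0,\Sigma)$ with $\Sigma\preceq I$, the uniform laws on $[-1,1]^d$ and on the sphere of radius $\sqrt{d-1}$, centered $1$-strongly log-concave laws, and centered $1$-Lipschitz images of all of these. It implies that for $\lambda$-Lipschitz $f$ and every probability measure $\nu$,
\begin{equation}\label{eq:conc}
\int e^{f-\int f\,d\mu}\,d\mu\le e^{\lambda^2/2},
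\qquad
W_2(\nu,\mu)^2\le2\,\KL(\nu|\mu);
\end{equation}
see \cite{ledoux} and \cite{ov,gozlan}. In particular, $\|f(X)-\E f(X)\|_p\lesssim\lambda\sqrt p$ and $\E XX^\top\preceq I$ for $X\sim\mu$.

We call $\mu$ \emph{elliptical} if it is the law of $AX$, where $X$ is $O(d)$-invariant and satisfies Assumption~\ref{as:lsi}, $\|A\|_\op\le1$, and $A$ commutes with $G$. This includes the sphere and all $G$-invariant Gaussian laws above. We put
\[
\vartheta=0\ \text{ if $\mu$ is elliptical},\qquad \vartheta=1\ \text{ otherwise}.
\]

\begin{definition}[Euclidean Barron space]
Let $\Omega$ be a $G$-invariant set of full $\mu$-measure. For $f:\Omega\to\R$, let $\|f\|_{\cB}$ be the infimum of $\E\,|a|(|w|+|b|+1)$ over all random $(a,w,b)$ such that $f(x)=\E\,a\sigma(w\cdot x+b)$ on $\Omega$. Let $\cB^G$ be the set of $G$-invariant functions of finite norm.
\end{definition}

This norm is at most the $\ell_1$-based norm of \cite{yz}, so its balls are larger, and it is preserved by every orthogonal action. As in \cite{yz}, we learn with group-averaged networks
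\[
f_m^G(x;\Theta)=\frac1m\sum_{i=1}^ma_i\,\E_g\,\sigma(w_i\cdot gx+b_i),
\qquad
\|\Theta\|=\frac1m\sum_{i=1}^m|a_i|(|w_i|+|b_i|+1).
\]
Let $\cF_{Q,m}$ be the set of these networks with $\|\Theta\|\le Q$, and let $\cF_Q=\bigcup_m\cF_{Q,m}$.

\subsection{Approximation error}

The classical sampling bound \cite{barron,yz} is all we need here.

\begin{lemma}\label{lem:app}
Under Assumptions~\ref{as:act} and~\ref{as:lsi}, if $f_*\in\cB^G$ and $\|f_*\|_\cB\le Q$, then
\[
\inf_{f\in\cF_{Q,m}}\|f-f_*\|_{L^2(\mu)}^2\le Q^2/m .
\]
\end{lemma}

\begin{proof}
Let $Q'>Q$. Averaging a representation of $f_*$ over $G$ and reweighting gives $f_*=Q'\,\E u$, where the random function $u$ is zero or has the form $\pm\E_g\sigma(w\cdot gx+b)/(|w|+|b|+1)$. Since $\|u\|_{L^2(\mu)}\le1$, the mean of $m$ independent copies of $Q'u$ has expected squared error at most $Q'^2/m$. Multiply it by $Q/Q'$ and let $Q'\downarrow Q$.
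\end{proof}

\subsection{Estimation error}

The expected Rademacher complexity of a class $\cF$ is
\[
\Rad_M(\cF)=\E\sup_{f\in\cF}\frac1M\sum_{i=1}^M\xi_if(x_i),
\]
where the $x_i\sim\mu$ and the uniform signs $\xi_i$ are independent. Set $\ell=\log(edM)$. Our main result is the following.

\begin{theorem}\label{thm:rad}
Under Assumptions~\ref{as:act} and~\ref{as:lsi}, for every closed $G\subset O(d)$ and every $M\ge1$,
\[
\Rad_M(\cF_Q)\le C\,Q\,\ell^{5/2}\Big(\sqrt{\frac{\kappa_G}{M}}+\vartheta M^{-1/6}\Big).
\]
\end{theorem}

We treat all activations and biases at once, through the class
\[
\cH=\big\{x\mapsto\E_g\,\varphi(w\cdot gx):\ w\in B,\ \varphi\text{ is $1$-Lipschitz},\ \varphi(0)=0\big\}.
\]
We have $\sigma(w\cdot x+b)=\sigma(b)+|w|\,\varphi(w\cdot x/|w|)$ for such a $\varphi$, and $\cH=-\cH$. Thus every member of $\cF_Q$ is a constant in $[-Q,Q]$ plus a member of $Q\operatorname{conv}\cH$, and
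\begin{equation}\label{eq:reduce}
\Rad_M(\cF_Q)\le Q\big(\Rad_M(\cH)+M^{-1/2}\big).
\end{equation}

The proof rests on one observation. An averaged neuron is $2\delta$-Lipschitz in all directions orthogonal to an invariant subspace of dimension at most $\delta^{-2}$, and about $\kappa_G\delta^{-2}$ bits specify this subspace. We turn this into covering numbers of $\cH$ in every $L^p(\mu)$, and then apply chaining.

\subsubsection{The orbit norm}

Let $\cN(S,\|\cdot\|,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $S$. We use two known inequalities.

\begin{lemma}[Dual Sudakov inequality \cite{ptj,lt}]\label{lem:sud}
For every seminorm on $\R^d$ and every $\varepsilon>0$, we have $\log\cN(B,\|\cdot\|,\varepsilon)\lesssim(\E\|\gamma\|/\varepsilon)^2$.
\end{lemma}

\begin{lemma}[Lata{\l}a \cite{latala}]\label{lem:lat}
If $Z_1,\dots,Z_M$ are i.i.d.\ and symmetric, and $q\ge2$, then
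\[
\Big\|\sum_{i=1}^MZ_i\Big\|_q\lesssim\sup\Big\{\frac qp\Big(\frac Mq\Big)^{1/p}\|Z_1\|_p:\ \max(2,q/M)\le p\le q\Big\}.
\]
\end{lemma}

Define the orbit covariance and the orbit norm by
\[
\Sigma_w=\E_g\,(gw)(gw)^\top,
\qquad
\|w\|_G=\|\Sigma_w\|_\op^{1/2}=\sup_{|x|\le1}\big(\E_g(w\cdot gx)^2\big)^{1/2}.
\]
For cyclic shifts this is the norm used in the study of random circulant matrices \cite{kmr}. The matrix $\Sigma_w$ commutes with $G$ and has trace $|w|^2$. If $P$ is the orthogonal projection onto an invariant subspace, then $\Sigma_{Pw}=P\Sigma_wP$, so $\|Pw\|_G\le\|w\|_G$. We write $P^\perp=I-P$ and
\[
K=\kappa_G+\log(ed).
\]

\begin{lemma}\label{lem:orbit}
\begin{enumerate}[(i)]
\item If $\E e^{u\cdot X}\le e^{|u|^2}$ for all $u\in\R^d$, then $\E\|X\|_G\lesssim\sqrt K$.
\item For $0<\delta\le1$, the ball $B$ is a union of at most $e^{CK/\delta^2}$ sets $W$ of $\|\cdot\|_G$-diameter at most $\delta$. For each $W$ there is an invariant subspace $E$, with projection $P$, such that $\dim E\le\delta^{-2}$ and $\|P^\perp w\|_G\le2\delta$ for all $w\in W$.
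\end{enumerate}
\end{lemma}

\begin{proof}
(i) Schur orthogonality gives $\E_g|\langle u,gx\rangle|^2=\sum_\psi\|x_\psi u_\psi^*\|_F^2/d_\psi$, and therefore
\[
\|x\|_G=\max_\psi\|x_\psi\|_\op/\sqrt{d_\psi}.
\]
For unit vectors $a,b$, the variable $a^*X_\psi b$ is a linear functional of $X$ of norm at most one, so it is sub-Gaussian. A union bound over $1/4$-nets of the two unit spheres gives
\[
\mathbb{P}\big(\|X_\psi\|_\op>C(\sqrt{d_\psi}+\sqrt{m_\psi}+t)\big)\le2e^{-t^2}.
\]
At most $d$ representations occur, and $m_\psi\le\kappa_Gd_\psi$ by \eqref{eq:kappa}. The claim follows.

(ii) The covering comes from (i) and Lemma~\ref{lem:sud}. Pick $v\in W$, and let $E$ be spanned by the eigenvectors of $\Sigma_v$ with eigenvalue above $\delta^2$. Then $E$ is invariant, and $\dim E\le\delta^{-2}$ because $\tr\Sigma_v\le1$. Finally, $\|P^\perp w\|_G\le\|P^\perp v\|_G+\|w-v\|_G\le2\delta$.
\end{proof}

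\begin{lemma}\label{lem:phi}
For $a>0$ and $n\in\mathbb N$ there is a set of $4^n$ functions, all $1$-Lipschitz and zero at the origin, with the following property. For every $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, some member $\varphi_0$ satisfies $|\varphi(t)-\varphi_0(t)|\le2a+t^2/(na)$ on $\R$.
\end{lemma}

\begin{proof}
Take the functions that have slope $\pm1$ on each of the $2n$ grid intervals of length $a$ in $[-na,na]$ and are constant on each side of that range. Choosing the slopes one at a time from the origin keeps the error at most $a$ at the grid points, hence at most $2a$ on $[-na,na]$. Outside, the error is at most $2a+|t|-na\le2a+t^2/(na)$.
\end{proof}

\subsubsection{A resampling lemma}

For elliptical data we will integrate out the coordinates in $E^\perp$. For general $\mu$ this step is unavailable, because conditioning on $PX$ can destroy concentration. We instead run a short Markov chain, which barely changes Lipschitz functions and forgets all but a controlled amount of information about its starting point.

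The chain is the proximal sampler of Lee, Shen and Tian \cite{lst}. Its analysis combines the entropy argument of Chen et al.\ \cite{ccsw}, a perturbation argument in the manner of Aida and Shigekawa \cite{as}, and the forward--backward martingales of Lyons and Zheng \cite{lz}. The aim of recovering concentration at a small cost in information is inspired by Austin \cite{austin}.

\begin{lemma}\label{lem:chain}
Let $\mu$ satisfy Assumption~\ref{as:lsi}. Let $\rho=e^{-V}\mu$ be a probability measure, with $V$ bounded below and $\theta$-Lipschitz, $\theta\ge1$. For $0<s\le1$, put $T=1+\lceil4s^{-2}\log(ed/s^2)\rceil$ and $\mu'=\mu*N(0,s^2I)$. Given $X_k$, let $Y_k\sim N(X_k,s^2I)$, and draw $X_{k+1}$ from the law proportional to $e^{-|x-Y_k|^2/(2s^2)}\rho(dx)$.
\begin{enumerate}[(i)]
\item If $X_0=x$, then $W_2(\law Y_T,\mu')^2\lesssim\theta^2+|x|^2/d$.
\item If $X_0\sim\rho$, then the chain is stationary. Moreover, for $\lambda$-Lipschitz $f$, $\tilde f(x)=\E f(x+s\gamma)$ and $p\ge2$,
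\[
\|f(Y_T)-\tilde f(X_0)\|_p\lesssim\lambda s\sqrt{Tp}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\int e^{-V}d\mu=1$, Jensen's inequality and \eqref{eq:conc} give $0\le\int V\,d\mu\le\theta^2/2$. Also by \eqref{eq:conc},
\[
\Big|\int V\,d\nu-\int V\,d\mu\Big|\le\theta\sqrt{2\KL(\nu|\mu)}\le\tfrac12\KL(\nu|\mu)+\theta^2 .
\]
We have $\KL(\nu|\rho)=\KL(\nu|\mu)+\int V\,d\nu$ with $V$ bounded below. So the two divergences are finite together, and
\begin{equation}\label{eq:compare}
\tfrac12\KL(\nu|\mu)-\theta^2\le\KL(\nu|\rho)\le\tfrac32\KL(\nu|\mu)+\tfrac32\theta^2 .
\end{equation}
For a probability measure $\nu=F^2\rho$, apply Assumption~\ref{as:lsi} to $Fe^{-V/2}$, mollifying $V$ first and passing to the uniform limit. This gives $\KL(\nu|\mu)\le4\int|\nabla F|^2d\rho+\theta^2$. By \eqref{eq:compare} and homogeneity,
\[
\Ent_\rho(F^2)\le6\int|\nabla F|^2\,d\rho+3\theta^2\int F^2\,d\rho .
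\]
Write $\nu^t=\nu*N(0,tI)$. By subadditivity of entropy and the Gaussian log-Sobolev inequality, $\rho^t$ satisfies the same inequality for $t\le1$, with $8$ in place of $6$.

Let $D(t)=\KL(\nu^t|\rho^t)$ and $F_t^2=d\nu^t/d\rho^t$. The de Bruijn identity \cite[Proposition~1.5]{ko} states that $D'(t)=-2\int|\nabla F_t|^2d\rho^t$ for $t>0$, provided $\KL(\nu|\rho)<\infty$ and $\rho$ has a finite fourth moment. The moment condition holds because $d\rho/d\mu$ is bounded. Hence $D'\le-(D-3\theta^2)/4$ on $(0,1]$.

Put $b_k=\KL(\law X_k|\rho)$. The step $Y_k\mapsto X_{k+1}$ sends $\rho^{s^2}$ to $\rho$, so data processing yields
\[
b_{k+1}-3\theta^2\le e^{-s^2/4}(b_k-3\theta^2),\qquad k\ge1 .
\]
Taking $\nu=\rho$ in \eqref{eq:compare} and using \eqref{eq:conc} gives $W_2(\rho,\mu)\le2\theta$. By data processing and convexity of the divergence,
\[
b_1\le\frac1{2s^2}\int|x-x'|^2\rho(dx')\lesssim\frac{|x|^2+d+\theta^2}{s^2}.
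\]
The choice of $T$ now gives $b_T\lesssim\theta^2+|x|^2/d$. By \eqref{eq:compare} and \eqref{eq:conc}, the same bound holds for $W_2(\law X_T,\mu)^2$. Adding independent Gaussian noise does not increase $W_2$.

(ii) The second step samples the conditional law of $X_k$ given $Y_k$. So the chain is stationary and reversible, and $Y_k\sim N(X_{k+1},s^2I)$ conditionally on $X_{k+1},Y_{k+1},\dots$. Write
\[
f(Y_T)-\tilde f(X_0)=\sum_{k=0}^{T}\big(f(Y_k)-\tilde f(X_k)\big)-\sum_{k=0}^{T-1}\big(f(Y_k)-\tilde f(X_{k+1})\big).
\]
The first sum is a martingale in forward time and the second in backward time. By Gaussian concentration, every increment is conditionally sub-Gaussian with variance proxy $\lambda^2s^2$. This gives the moment bound.
\end{proof}

\subsubsection{Covering numbers}

\begin{proposition}\label{prop:ent}
Suppose Assumption~\ref{as:lsi} holds. Let $p\ge2$, $0<\delta\le1$, $\varepsilon=\delta\sqrt p$ and $\Lambda=\log(ed/\delta)$. Then
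\[
\log\cN\big(\cH,L^p(\mu),C\varepsilon\sqrt\Lambda\big)\lesssim p\Big(\frac{\kappa_G+\Lambda}{\varepsilon^2}+\frac{\vartheta}{\varepsilon^6}\Big).
\]
\end{proposition}

\begin{proof}
Let $X\sim\mu$. If $\mu$ is elliptical we may assume $A=I$, since $w\cdot gAx=A^\top w\cdot gx$.

Apply Lemma~\ref{lem:phi} with $a=\varepsilon$ and $n=\lceil\delta^{-2}\rceil$. Since $\|\E_g(w\cdot gX)^2\|_p\lesssim p$, replacing $\varphi$ by $\varphi_0$ costs $O(\varepsilon+p\delta^2/\varepsilon)=O(\varepsilon)$ in $L^p$. At the price of $O(K/\delta^2)=O((\kappa_G+\Lambda)p/\varepsilon^2)$ in the logarithm of the covering number, we may therefore fix $\varphi$ and one set $W$ from Lemma~\ref{lem:orbit}(ii). Let $E$ be its subspace, $r=\dim E$, and $h_w(x)=\E_g\varphi(w\cdot gx)$. Because $P$ commutes with $G$,
\begin{equation}\label{eq:lip}
|h_w(x+P^\perp y)-h_w(x)|\le\E_g|P^\perp w\cdot gy|\le2\delta|y|,\qquad w\in W .
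\end{equation}
It remains to cover $\{h_w:w\in W\}$.

\medskip\noindent\emph{The elliptical case.}
The map $w\mapsto h_w$ is $C\sqrt p$-Lipschitz into $L^p(\mu)$. If $r>d/2$, then $d<2\delta^{-2}$ and a Euclidean $\delta$-net of $B$ suffices. Otherwise let $\bar h_w(X)$ be the conditional expectation of $h_w(X)$ given $PX$ and $|P^\perp X|$. Conditionally, $P^\perp X$ is uniform on a sphere in a space of dimension at least $d/2$. Spherical concentration and \eqref{eq:lip} give
\[
\|h_w(X)-\bar h_w(X)\|_p\lesssim\delta\min\{1,\sqrt{p/d}\}\,\big\||X|\big\|_p\lesssim\delta\sqrt p=\varepsilon,
\]
where we used $\||X|\|_p\lesssim\sqrt d+\sqrt p$. With $u$ uniform on the unit sphere of $E^\perp$,
\[
\bar h_w(x)=\E_{g,u}\,\varphi\big(Pw\cdot gx+|P^\perp w|\,u\cdot x\big).
\]
As an element of $L^p(\mu)$, this is a $C\sqrt p$-Lipschitz function of the point $(Pw,|P^\perp w|)$ in a unit ball of dimension $r+1$. A $\delta$-net of that ball has at most $(3/\delta)^{r+1}\le e^{C\Lambda/\delta^2}$ points, which settles this case.

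\medskip\noindent\emph{The general case, Step 1: resampling.}
Set $s=\min\{\varepsilon,1\}$ and $\theta=1/(\delta s)$. Let $\zeta\in E$ be independent of $X$, with density proportional to $e^{-\theta|\zeta|}$ (and $\zeta=0$ if $r=0$). Its covariance is $(r+1)\theta^{-2}P\preceq2s^2P$. Put $Z=PX+\zeta$. Given $Z=z$, the law of $X$ is
\[
\rho_z(dx)\propto e^{-\theta|z-Px|}\mu(dx).
\]
Run the chain of Lemma~\ref{lem:chain} for $\rho_Z$ from $X_0=X$, and set $Y=Y_T$ and $\hat X=PX+P^\perp Y$. By stationarity, $Y\sim\mu'$. We claim that
\begin{equation}\label{eq:step1}
\big\|h_w(X)-\E[h_w(\hat X)\mid X]\big\|_p\lesssim\varepsilon\sqrt\Lambda,\qquad w\in W .
\end{equation}
The function $f_z(y)=h_w(z+P^\perp y)$ is $2\delta$-Lipschitz by \eqref{eq:lip}. Since $s\ge\delta$, we have $s^2T\lesssim\Lambda$. Lemma~\ref{lem:chain}(ii), applied conditionally on $Z$, therefore gives $\|f_Z(Y)-\tilde f_Z(X)\|_p\lesssim\varepsilon\sqrt\Lambda$. Moreover,
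\[
|f_Z(Y)-h_w(\hat X)|\le\E_g|w\cdot g\zeta|,
\qquad
|\tilde f_Z(X)-h_w(X)|\le\E_{g,\gamma}|w\cdot g(\zeta+sP^\perp\gamma)| .
\]
Both right-hand sides are independent of $X$ and have mean at most $\sqrt2\,s\le\sqrt2\,\varepsilon$. Taking conditional expectations given $X$ proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: coupling with a point independent of $X$.}
Lemma~\ref{lem:chain}(i) holds uniformly in $z$, and $W_2^2$ is convex. Hence $W_2(\law(Y|X=x),\mu')^2\lesssim\theta^2+|x|^2/d$. Choose optimal couplings measurably in $x$ \cite[Corollary~5.22]{villani}. We obtain $U\sim\mu'$, \emph{independent of $X$}, with
\[
\E[|Y-U|^2\mid X]\lesssim\theta^2+|X|^2/d .
\]
None of these variables depends on $w\in W$. Let $\Phi=\hat X-U=PX-PU+P^\perp(Y-U)$. Using $\||PX|\|_p\lesssim\sqrt r+\sqrt p$, $\E|PU|^2\le2r$ and $r\le\theta^2$, we get
\begin{equation}\label{eq:Phi}
\big\|\E[|\Phi|^2\mid X]^{1/2}\big\|_p\lesssim\theta+\sqrt p .
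\end{equation}

By Lemma~\ref{lem:orbit}(i), for a large constant $C_1$ the symmetric convex set $\cC=\{x:\|x\|_G\le C_1\sqrt K\}$ has probability at least $1/2$ under both $\mu$ and $\mu'$. Lipschitz functions are sub-Gaussian under both laws. So the Euclidean distances from $X$, $Y$ and $U$ to $\cC$ have $L^p$ norm $O(\sqrt p)$. Let $\Phi_1$ be the nearest point to $\Phi$ in $3\cC$, and let $\Phi_2=\Phi-\Phi_1$. Since $\Phi=PX+P^\perp Y-U$, and $P$ and $P^\perp$ map $\cC$ into itself,
\begin{equation}\label{eq:split}
|\Phi_1|\le|\Phi|,\qquad\|\Phi_1\|_G\lesssim\sqrt K,\qquad\big\||\Phi_2|\big\|_p\lesssim\sqrt p .
\end{equation}

\medskip\noindent\emph{Step 3: freezing the weight that acts on $\Phi$.}
Let $\Gamma=\E[\Sigma_{\Phi_1}\mid X]$, and define the seminorm $\|u\|_*=\big\||\Gamma^{1/2}u|\big\|_p$ on $\R^d$. By \eqref{eq:split}, $\tr\Gamma\le\E[|\Phi|^2\mid X]$ and $\|\Gamma\|_\op\lesssim K$. Jensen's inequality, Gaussian concentration given $X$, and \eqref{eq:Phi} yield
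\[
\E\|\gamma\|_*\le\big(\E_{X,\gamma}|\Gamma^{1/2}\gamma|^p\big)^{1/p}\lesssim\big\|\sqrt{\tr\Gamma}\big\|_p+\sqrt{Kp}\lesssim\theta+\sqrt{Kp}.
\]
By Lemma~\ref{lem:sud}, $W$ splits into at most $\exp(C(\theta^2+Kp)/\varepsilon^2)$ pieces of $\|\cdot\|_*$-diameter at most $\varepsilon$. Fix a piece and a point $w_0$ in it. For every $w$ in the piece,
\[
\big\|\E\big[\E_g|(w-w_0)\cdot g\Phi|\ \big|\ X\big]\big\|_p\le\|w-w_0\|_*+\|w-w_0\|_G\,\big\||\Phi_2|\big\|_p\lesssim\varepsilon .
\]
Define $\Psi(x,u,g;\beta)=\E[\varphi(\beta+w_0\cdot g\Phi)\mid X=x,U=u]$, which is $1$-Lipschitz in $\beta$. Since $\hat X=U+\Phi$ and $U$ is independent of $X$, the last display and \eqref{eq:step1} show that $h_w$ is within $O(\varepsilon\sqrt\Lambda)$ in $L^p(\mu)$ of
\[
x\mapsto\E_{U,g}\,\Psi(x,U,g;w\cdot gU).
\]
Now $w$ enters only through the bias $w\cdot gU$, which does not depend on $x$.

\medskip\noindent\emph{Step 4: sampling the bias.}
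We use Maurey's empirical method. Put $\Psi_0(\,\cdot\,;\beta)=\Psi(\,\cdot\,;\beta)-\Psi(\,\cdot\,;0)$. After subtracting a fixed function, we must cover the functions $F_w(x)=\E_{U,g}\Psi_0(x,U,g;w\cdot gU)$.

Take $n=\lceil\delta^{-2}\rceil$ independent copies $(U_k,g_k)$ of $(U,g)$, and set $\beta_k(w)=w\cdot g_kU_k$. For fixed $x$ and $w$, the variables $\Psi_0(x,U_k,g_k;\beta_k(w))$ are i.i.d.\ and bounded in absolute value by the sub-Gaussian variables $|\beta_k(w)|$. Their average thus deviates from $F_w(x)$ by $O(\sqrt{p/n})=O(\varepsilon)$ in $L^p$. By Fubini's theorem and Markov's inequality, for each $w$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\Big\|F_w-\frac1n\sum_{k=1}^n\Psi_0(\,\cdot\,,U_k,g_k;\beta_k(w))\Big\|_{L^p(\mu)}\le C_2\varepsilon
\quad\text{and}\quad|\beta(w)|\le C_2\sqrt n .
\end{equation}
Consider finitely many $F_w$ at mutual distances above $(2C_2+1)\varepsilon$. Some realization of the sample satisfies \eqref{eq:good} for at least half of them. Since $\Psi_0$ is $1$-Lipschitz in $\beta$, the corresponding vectors $\beta(w)/\sqrt n$ are $\varepsilon$-separated in a ball of radius $C_2$ in $\R^n$. The family therefore has at most $2(1+2C_2/\varepsilon)^n\le e^{C\Lambda/\delta^2}$ members. A maximal such family provides the cover.

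Adding the contributions, the logarithm of the covering number is at most
\[
C\Big(\frac{K+\Lambda}{\delta^2}+\frac{\theta^2+Kp}{\varepsilon^2}\Big).
\]
Since $\delta^{-2}=p/\varepsilon^2$ and $\theta^2/\varepsilon^2=p/(\varepsilon^4s^2)\le p/\varepsilon^2+p/\varepsilon^6$, the proof is complete.
\end{proof}

The bound is linear in $p$. This lets us control the neurons at all scales, including those that need far more than $M$ bits to describe.

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Let $J=\lceil\log_2(2d^2M^2)\rceil\lesssim\ell$. For $1\le i\le j\le J$, set $p=2^i$, $q=2^j$ and
\[
\varepsilon=\ell\sqrt{\kappa_Gp/q}+\vartheta(\ell p/q)^{1/6}.
\]
If $\varepsilon\le\sqrt p$, apply Proposition~\ref{prop:ent}. Here $\delta\ge q^{-1/2}$, so $\Lambda\lesssim\ell$. We obtain a partition of $\cH$ into at most $e^{Cq/\ell}$ cells of $L^p$-diameter $O(\varepsilon\sqrt\ell)$. If $\varepsilon>\sqrt p$, the trivial partition has these properties, because $\|h(X)\|_p\lesssim\sqrt p$ on $\cH$.

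Let $\mathcal A_j$ be the common refinement of the partitions with indices $i\le j'\le j$. These partitions are nested, and $\log|\mathcal A_j|\lesssim\sum_{j'\le j}j'2^{j'}/\ell\lesssim2^j$. For $q=2^j$ and every real $p\in[2,q]$, rounding $p$ up to a power of two shows that the cells of $\mathcal A_j$ have $L^p$-diameter at most
\begin{equation}\label{eq:diam}
C\ell^{3/2}\big(\sqrt{\kappa_Gp/q}+\vartheta(p/q)^{1/6}\big).
\end{equation}
Refine $\mathcal A_J$ once more, using a Euclidean $1/(dM)$-net for $w$ and Lemma~\ref{lem:phi} with $a=1/M$ and $n=dM^2$ for $\varphi$. We still have $\log|\mathcal A_J|\lesssim2^J$. Two functions in a cell of $\mathcal A_J$ now differ at every $x$ by at most $C(1+|x|^2/d)/M$, which has mean $O(1/M)$.

Choose one function in each cell, and let $h_j$ be the one chosen in the cell of $\mathcal A_j$ containing $h$. In the decomposition
\[
h=h_1+\sum_{j=1}^{J-1}(h_{j+1}-h_j)+(h-h_J),
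\]
the last term contributes $O(1/M)$ to $\Rad_M(\cH)$. The first contributes $O(M^{-1/2})$, since $h_1$ takes $O(1)$ values, each of $L^2$ norm at most one.

Fix $j<J$ and $q=2^j$. There are at most $e^{Cq}$ increments $f=h_{j+1}-h_j$, and the $L^p$ norm of each is bounded by \eqref{eq:diam}. With $t=q/p\le\min\{q,M\}$, Lemma~\ref{lem:lat} gives
\[
\Big\|\sum_{i=1}^M\xi_if(x_i)\Big\|_q
\lesssim\ell^{3/2}\sup_p\Big(\frac Mq\Big)^{1/p}\big(\sqrt{\kappa_Gt}+\vartheta t^{5/6}\big)
\le\ell^{3/2}\big(\sqrt{\kappa_GM}+\vartheta M^{5/6}\big).
\]
For the last step, use $t\le M$ when $q\ge M$. When $q<M$, use $t\le q$ and $(M/q)^{1/p}\le\sqrt{M/q}$. The expected maximum of $e^{Cq}$ variables is at most $e^C$ times their largest $L^q$ norm. Summing over the $O(\ell)$ levels, dividing by $M$ and applying \eqref{eq:reduce} proves the theorem.
\end{proof}

\subsection{Generalization error}

\begin{assumption}\label{as:data}
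The data $(x_i,y_i)_{i=1}^M$ are i.i.d.\ copies of $(x,y)$, where $x\sim\mu$, $\E[y\mid x]=f_*(x)$, and $\|y\|_p\le2\sqrt p$ for all $p\ge2$.
\end{assumption}

\subsubsection{Upper bound}

Since the inputs may be unbounded, we clip predictions and labels. Let $[t]$ be the nearest point to $t$ in $[-\tau,\tau]$. Here $\tau=C_0\sqrt\ell$, with an absolute constant $C_0$ so large that Assumption~\ref{as:data} gives $\|y-[y]\|_2\le1/M$. Let $f_M$ minimize
\[
\hat L_M(f)=\frac1M\sum_{i=1}^M\big([f(x_i)]-[y_i]\big)^2
\]
over $\cF_{Q,m}$ to within $1/M$, and set $\hat f=[f_M]$. The estimator does not use $\mu$.

\begin{theorem}\label{thm:gen}
Suppose Assumptions~\ref{as:act}--\ref{as:data} hold. If $f_*\in\cB^G$ and $\|f_*\|_\cB\le Q$ with $Q\ge1$, then
\[
\E\|\hat f-f_*\|_{L^2(\mu)}^2\lesssim\frac{Q^2}m+Q\,\ell^3\Big(\sqrt{\frac{\kappa_G}M}+\vartheta M^{-1/6}\Big).
\]
\end{theorem}

\begin{proof}
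Let $\eta(x)$ be the conditional mean of $[y]$ given $x$. Then $L(f)=\E\hat L_M(f)$ equals $\|[f]-\eta\|_2^2$ plus a constant independent of $f$. The loss is $4\tau$-Lipschitz in $f(x)$, so symmetrization and the contraction principle \cite{lt} give
\[
\E L(f_M)-\inf_{\cF_{Q,m}}L\le\E\sup_{\cF_Q}(L-\hat L_M)+\frac1M\le8\tau\,\Rad_M(\cF_Q)+\frac1M .
\]
By Jensen's inequality, $\|\eta-f_*\|_2\le1/M$. Likewise $\|[f_*]-f_*\|_2\le1/M$, because $t\mapsto|t-[t]|$ is convex. Hence $\|[f]-\eta\|_2\le\|f-f_*\|_2+2/M$ for every $f$, and
\[
\E\|\hat f-f_*\|_2^2\lesssim\inf_{f\in\cF_{Q,m}}\|f-f_*\|_2^2+\tau\,\Rad_M(\cF_Q)+\frac1M .
\]
Now apply Lemma~\ref{lem:app} and Theorem~\ref{thm:rad}.
\end{proof}

\subsubsection{Lower bounds}

Take $\sigma=\mathrm{ReLU}$, $\Omega=\R^d$, $\mu=N(0,I)$, and labels with independent $N(0,1)$ noise. Let $\mathcal T_Q$ be the set of $f\in\cB^G$ with $\|f\|_\cB\le Q$ and $\|f\|_{L^p(\mu)}\le\sqrt p$ for all $p\ge2$. Theorem~\ref{thm:gen} applies to all these targets, with $\vartheta=0$.

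An estimator is \emph{rotation-equivariant} if, for every $O\in O(d)$, replacing each $x_i$ by $Ox_i$ changes its output from $\hat f$ to $\hat f\circ O^\top$, in law. Gradient descent with weight decay on a fully connected network with Gaussian initialization is an example. Using this property for lower bounds is an idea of Ng \cite{ng}; see also \cite{lza}.

\begin{theorem}\label{thm:low}
Suppose $\R^d$ contains mutually orthogonal invariant subspaces $S_j\otimes\R^n$, $1\le j\le L$, where $G$ acts on the first factor, $\dim S_j=d_0$, and $nL\ge2$. Let $0<\alpha\le1$ and
\[
d_0\le Q^2/\alpha\le d_0nL .
\]
If an estimator satisfies $\E\|\hat f-f_*\|_{L^2(\mu)}^2\le c\alpha$ for all $f_*\in\mathcal T_Q$, then
\[
M\ge c\,\frac n{d_0}\,\frac{Q^2}{\alpha^2}.
\]
If it is also rotation-equivariant, then $M\ge c\,d\,Q^2/\alpha^2$. For every $G$ with $\kappa_G\ge16$, the hypothesis on $\R^d$ holds with $L=1$ and $n/d_0\ge\kappa_G/8$.
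\end{theorem}

\begin{proof}
\emph{Targets.} For a subspace $E$ of dimension $r\ge1$, let $f_E(x)=|P_Ex|-\E|P_E\gamma|$. It is invariant when $E$ is. We have $|P_Ex|=\sqrt{2\pi}\,\E\,\mathrm{ReLU}(P_E\gamma\cdot x)$, and the constant $1$ has Barron norm at most $2$. Hence
\[
\|f_E\|_\cB\le\sqrt{2\pi}(\sqrt r+1)+2\sqrt r\le8\sqrt r .
\]
As $f_E$ is centered and $1$-Lipschitz, $\|f_E\|_2\le1$ and $\|f_E\|_p\le\sqrt{2p}$. With $t=\sqrt\alpha/8$ and $R=Q^2/\alpha$, it follows that $tf_E\in\mathcal T_Q$ whenever $E$ is invariant and $r\le R$.

Let $\chi=|P_E\gamma|$. Then $\E\chi^3=(r+1)\E\chi$ and $(\E\chi)^2\ge r/2$. By symmetry, the degree-two Hermite component of $f_E$ is a multiple of $|P_Ex|^2-r$. The multiple is $\operatorname{Cov}(\chi,\chi^2)/(2r)=\E\chi/(2r)$. So for two subspaces of dimension $r$,
\begin{equation}\label{eq:sep}
\|f_E-f_{E'}\|_2^2\ge2\Big(\frac{\E\chi}{2r}\Big)^2\|P_E-P_{E'}\|_F^2\ge\frac{\|P_E-P_{E'}\|_F^2}{4r}.
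\end{equation}

\emph{Testing.} Call a family $\cE$ of at least two $r$-dimensional subspaces \emph{separated} if $\|P_E-P_{E'}\|_F^2\gtrsim r$ for distinct members. Suppose the risk is at most $c\alpha$ at every $tf_E$, $E\in\cE$. By \eqref{eq:sep} and Markov's inequality, if $c$ is small, the target nearest to $\hat f$ is the true one with probability at least $7/8$. The law of the data under each target has divergence at most $Mt^2/2$ from the law under the zero target. With $H$ the binary entropy, Fano's inequality gives
\begin{equation}\label{eq:fano}
Mt^2/2\ge\tfrac78\log|\cE|-H(1/8)\ge\tfrac14\log|\cE| .
\end{equation}

\emph{Packing.} For $1\le k\le n/2$, there are at least $2^{k(n-k)}$ subspaces $F\subset\R^n$ of dimension $k$ with $\|P_F-P_{F'}\|_F^2\gtrsim k$ pairwise. This is Szarek's entropy bound for the Grassmannian; see \cite{pajor}.

If $n\ge2$, take $L'=\min\{L,\lfloor R/d_0\rfloor\}$ and $k=\min\{\lfloor n/2\rfloor,\lfloor R/(d_0L')\rfloor\}$. For each $j\le L'$, choose one of the subspaces $S_j\otimes F$. If $n=1$, take $k=1$ and $L'=\min\{\lfloor L/2\rfloor,\lfloor R/d_0\rfloor\}$. For each $j\le L'$, choose $S_{2j-1}$ or $S_{2j}$. In both cases the sum of the chosen subspaces is invariant, and its dimension $r=d_0kL'$ satisfies $R/3\le r\le\min\{R,d/2\}$.

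There are $A\ge\max\{2,2^{kn/2}\}$ options for each $j$. The Gilbert--Varshamov bound provides at least $A^{cL'}$ sequences of choices, any two of which differ in at least $L'/4$ places. They form a separated family with $\log|\cE|\gtrsim knL'\ge nR/(3d_0)$. Now \eqref{eq:fano} gives the first bound.

A rotation-equivariant estimator has the same risk at $tf_E$ for all $r$-dimensional subspaces $E$, invariant or not. We may then apply \eqref{eq:fano} to a packing of the whole Grassmannian, for which $\log|\cE|\gtrsim rd$. This gives the second bound.

Finally, if $\kappa_G\ge16$, then \eqref{eq:kappa} provides $\psi$ with $m_\psi/d_\psi\ge\kappa_G/2$. The associated real irreducible representation has dimension $d_0\le2d_\psi$ and multiplicity $n\ge m_\psi/2$. Hence $n/d_0\ge\kappa_G/8\ge2$.
\end{proof}

Together, Theorems~\ref{thm:gen} and~\ref{thm:low} identify $\kappa_G$, for every group and up to logarithms, as the best prefactor in a sample size of the form $Q^2/\alpha^2$. When $\kappa_G<16$, the prefactor in the upper bound is already polylogarithmic.

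\section{Discussion on $\kappa_G$}\label{sec:disc}

We always have $1\le\kappa_G\le d$. For finite groups also $d/\kappa_G\le|G|$, since an orbit spans at most $|G|$ dimensions. The examples below show that the gain $d/\kappa_G$ can equal $|G|$ or be far smaller.

\subsection{Permutation groups}

If $G$ permutes coordinates, then $\kappa_G$ is the number of its orbits on $\{1,\dots,d\}$. Indeed, one basis vector from each orbit suffices to generate $\R^d$, and the trivial representation has exactly this multiplicity in \eqref{eq:kappa}.

Consider periodic images with $n$ channels, where $G$ is the translation group of the grid, $|G|\ge4$ and $d=n|G|$. Then $\cF_Q$ consists of convolutional networks with global average pooling and filters of unrestricted support, and $\kappa_G=n$. The real Fourier basis splits $\R^{|G|}$ into invariant lines and planes. After pairing the lines, Theorem~\ref{thm:low} applies with $d_0=2$ and $L=\lfloor|G|/2\rfloor$. Thus, in the setting of that theorem and throughout the range $2\le Q^2/\alpha\le d/2$, the optimal sample size for error $c\alpha$ is
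\[
nQ^2/\alpha^2\quad\text{up to logarithms},
\]
whereas rotation-equivariant learners need order $|G|\,nQ^2/\alpha^2$. The range runs from targets of bounded norm up to targets of norm comparable to $\sqrt d$. The latter scale arises when $d$ local responses are summed and normalized to unit variance.

For unordered sets of points in $\R^n$, again $\kappa_G=n$, whatever the number of points. For adjacency matrices under relabeling of at least two vertices, $\kappa_G=2$: the two orbits are the diagonal and the off-diagonal entries.

\subsection{Rotation groups}

Let $SO(3)$ rotate $n$ labeled points in $\R^3$ simultaneously. One representation occurs, with dimension $3$ and multiplicity $n$, so $\kappa_G=\lceil n/3\rceil\ge d/9$. In the range of Theorem~\ref{thm:low}, rotation invariance saves at most a constant factor, up to logarithms. Adding permutations of the points brings $\kappa_G$ down to $1$, because the orbit of a single basis vector then spans $\R^{3n}$.

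\subsection{The data distribution and open questions}

Some assumption on $\mu$ is necessary. Let $G$ be a permutation group and let $\mu$ be uniform on the two points $\pm(1,\dots,1)$. Averaging then changes nothing on the support of $\mu$, and a single ReLU neuron, with both signs, gives $\Rad_M(\cF_Q)\gtrsim Q\sqrt{d/M}$. This is why bounds that hold for all data, as in \cite{yz,bc}, do not detect the gain.

We do not know whether the term $M^{-1/6}$ can be removed for non-elliptical distributions, and we have not optimized the logarithms. The lower bounds hold in the stated range of $Q^2/\alpha$. They do not describe the limit $M\to\infty$ at fixed $d$, where faster rates are known on bounded domains even without symmetry \cite{yzhou}. Finally, our results concern sample size only, and make no claim about the cost of minimizing the empirical risk.

\end{document}
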